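# Ineradicable Spurious Predictions for a Damped Spring with Sufficiently Many Landmarks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known proofs that no qualitative simulator is both sound and complete use models built to perform exact arithmetic. We ask whether an ordinary qualitative model can have ineradicable spurious predictions, and show that the textbook damped spring $x''+g(x')+f(x)=0$, with unknown increasing $f$ and $g$, can. Give its position, velocity and acceleration a fixed, sufficiently large number of landmarks, of which only the signs and the order are known. On this single input, every sound simulator that finishes each level of its behavior tree in finite time makes infinitely many spurious predictions. This remains true if only behaviors that are stable under perturbation must be covered, if chatter is abstracted away, or if predictions may be withdrawn later. Without friction, a sound and complete simulator exists for any number of landmarks.

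## 1. Introduction

Yılmaz and Say (2006) proved that several small fragments of the QSIM vocabulary (Kuipers, 1994) admit no sound and complete simulator. They end on a reassuring note: their models are so precisely specified that nobody would give them to a qualitative reasoner, and the spurious behaviors that trouble users are the eradicable ones. This suggests a question. Are the models that people actually simulate free of ineradicable spurious predictions?

We answer it for one of the standard examples of the field, a mass on a spring with friction. The model has five variables, one operating region and no numerical information. Its phase space is a plane, and all its solutions tend to rest. We leave its constraints untouched and only add landmarks to three quantity spaces. For a fixed, sufficiently large number of landmarks, we prove that no algorithm separates the behaviors exhibited by an open set of springs from those exhibited by none. We also prove that the genuine behaviors of the frictionless spring, the classical example of incompleteness, are decidable.

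## 2. Background

Subsection 2.1 presents the model. Subsection 2.2 reviews earlier work, and Subsection 2.3 states what we require of a simulator.

### 2.1 Qualitative Simulation of the Damped Spring

Each QSIM variable has a *quantity space*, an ordered list of *landmarks* standing for unknown real numbers, together with $0$ and $\pm\infty$. Its *qualitative magnitude* is a landmark or the open interval between two adjacent landmarks. Its *direction* is the sign of its derivative. A *state* gives the magnitudes and directions of all variables.

Table 1 defines the input $\mathrm{SPRING}(\Lambda)$. The initial state says that the mass is released from rest to the left of the origin.

| VARIABLE | CONSTRAINT | NONZERO FINITE LANDMARKS | INITIAL VALUE |
|---|---|---|---|
| $X$ | $d/dt(X,V)$ | $\Lambda$ positive | $\langle(-\infty,0),std\rangle$ |
| $V$ | $d/dt(V,A)$ | $\Lambda$ positive | $\langle 0,inc\rangle$ |
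| $A$ | $FS+FF=A$ | $\Lambda$ negative | $\langle(0,\infty),dec\rangle$ |
| $FS$ | $M^-(X,FS)$, correspondence $(0,0)$ | none | $\langle(0,\infty),std\rangle$ |
| $FF$ | $M^-(V,FF)$, correspondence $(0,0)$ | none | $\langle 0,dec\rangle$ |

Table 1: The Input $\mathrm{SPRING}(\Lambda)$

An *instance* consists of correctly ordered real values for the landmarks, a release point $x_0<0$, and functions $f,g\in C^1(\mathbb R)$ with $f',g'>0$ and $f(0)=g(0)=0$. Its motion is given by
$$x'=v,\qquad v'=a=-f(x)-g(v),\qquad x(0)=x_0,\quad v(0)=0 .$$

A *behavior* is a finite sequence of states, alternately for time points and for the intervals between them, that starts with the initial state and ends at a time point. The later time points are the instants at which the state changes. We consider finite times only. A behavior is *genuine* if it describes an initial part of the motion of some instance, and *spurious* otherwise.

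A behavior is *robust* if all instances in a nonempty open set of $C^2$ instances exhibit it. Here functions carry the topology of $C^2$ convergence on compact intervals. Polynomial instances are dense, as one sees by approximating $f'$ and $g'$ by squares of polynomials plus small positive constants. So every robust behavior is exhibited with polynomial $f$ and $g$.

Put $\Phi(x)=\int_0^x f$ and $e=v^2/2$. The energy $\mathcal E=e+\Phi(x)$ decreases strictly, by $\int |g(v)|\,|dx|$ along any arc. A *swing* is a maximal time interval on which $v\neq0$. A swing that ends does so on the other side of the origin, at a point where $\Phi=\mathcal E$. Consequently a later swing in the same direction covers a smaller range of positions, at lower speed.

The rightward swings are called *passes* and are numbered from $0$. We write $\gamma_k(x)$ and $H_k(x)$ for the values of $e$ and $-a$ at position $x$ on pass $k$. With $\hat g(e)=g(\sqrt{2e})$, we have
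$$-\gamma_k'(x)=H_k(x)=f(x)+\hat g(\gamma_k(x)). \tag{1}$$
In particular, $\gamma_k$ is decreasing for $x\ge0$.

### 2.2 Related Work on Soundness and Incompleteness

Kuipers (1986) exhibited spurious predictions for the frictionless spring. Springs then became test cases for new filters, including non-intersection in phase space (Lee & Kuipers, 1988; Struss, 1988) and the energy constraint (Fouché & Kuipers, 1992). In the damped spring the direction of $A$ can change repeatedly. This phenomenon, *chatter*, is usually abstracted away (Clancy & Kuipers, 1997).

Say and Akın (2003) proved that no simulator for the full vocabulary is sound and complete. Yılmaz and Say (2006) obtained the same conclusion with only *add* and *constant* constraints and several operating regions, and with *add*, *constant*, *derivative* and *mult* in one region. In these proofs the constraints spell out a program or a polynomial. Fixed polynomial differential equations can also simulate Turing machines (Graça, Campagnolo, & Buescu, 2008), but they too are designed for the purpose. Here the constraints are given in advance, so the encoding must be carried by the order of events in a behavior.

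We borrow three ideas. Multiplying by comparing two additive measurements of a periodic object is the method of Büchi and Senger (1988) for word equations with letter counts. Replacing exact integers by near-integers, with errors forced to be small relative to the unknowns, goes back to Richardson (1968). Lemma 6 is an instance of the Rolle argument of Khovanskii (1991).

### 2.3 Requirements on a Simulator

A *simulator* is a program that produces a tree of behaviors and finishes each level in finite time, as QSIM does. Its set of predictions on any input is therefore decidable. It is *sound* if it predicts every genuine behavior, and *complete* if it predicts no others.

This is the requirement that Yılmaz and Say impose on finite trees, applied to the tree cut off at any given depth. For infinite trees they leave the order of output open. Our results do not concern a program that merely enumerates states and never announces that a level is finished, since such a program never rules a behavior out.

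## 3. New Incompleteness Results for the Damped Spring

Subsection 3.1 contains the main construction, and Subsection 3.2 derives the incompleteness theorems. Subsection 3.3 treats the frictionless spring.

### 3.1 The Spring Represents Every Recursively Enumerable Set

**Theorem 1:** Let $S$ be a recursively enumerable set of positive integers. For every sufficiently large $\Lambda$ there is a computable sequence of finite sets $\mathcal B_1,\mathcal B_2,\dots$ of behaviors of $\mathrm{SPRING}(\Lambda)$, the members of $\mathcal B_n$ having at least $n$ states, such that:

- if $n\in S$, some member of $\mathcal B_n$ is robust;
- if $n\notin S$, every member of $\mathcal B_n$ is spurious.

The idea comes from (1). While the acceleration is nearly constant, a piece of the graph of $f$ nearly mirrors a piece of the graph of $\hat g$. Two passes through the same range of speeds can thus compare two pieces of $f$. We first show that approximate comparisons of this kind define $S$. We then show that a behavior can force them, and finally that suitable behaviors occur.

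#### 3.1.1 Patterns and Hilbert's Tenth Problem

A *pattern* has finitely many *blocks*, each a finite ordered list of *marks*. A *segment* is a pair of marks of one block. The first block consists of a single segment $T=[\tau,\tau']$, the *tolerance*. The pattern also has finitely many *conditions* of the three types in Table 2. Each relates segments of two different blocks, and $T$ occurs in no embedding condition.

A solution assigns to each block a compact interval (its *support*), correctly ordered positions for its marks in the support, and a continuous, strictly increasing function $F$ on the support. An interval $I=[y,y']$ then has a *length* $|I|$ and a *rise* $\Delta I=F(y')-F(y)$. Put
$$\varepsilon=|T|/2,\qquad \delta=\Delta T .$$
Table 2 defines *exact* and *loose* solutions. In an exact solution the functions must also be piecewise linear.

| CONDITION | EXACT MEANING | LOOSE MEANING |
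|---|---|---|
| $I$ is shorter than $J$ | $\lvert I\rvert<\lvert J\rvert$ | $\lvert I\rvert<\lvert J\rvert+\varepsilon$ |
| $I$ rises less than $J$ | $\Delta I<\Delta J$ | $\Delta I<\Delta J$ |
| $I$ embeds in $J$ | The graph over $J$ is a translate of the graph over an interval $I^*$ with $I$ in its interior. | Some continuous increasing $\varphi:I\to J$ changes the length of each subinterval by less than $\varepsilon$, and its rise by less than $2\delta$. |

Table 2: The Conditions of a Pattern

A *length register* $\ell$ is a block $r_0<r_1<r_2$ with $[r_1,r_2]$ shorter than $T$. Its value, also written $\ell$, is the length of $[r_0,r_1]$. We say that $I$ *has length* $\ell$ to abbreviate two conditions: $[r_0,r_1]$ is shorter than $I$, and $I$ is shorter than $[r_0,r_2]$. *Rise registers* $m$ are defined in the same way with "rises less than". In a loose solution, these abbreviations imply, respectively,
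$$\ell-\varepsilon<|I|<\ell+4\varepsilon,\qquad m<\Delta I<m+\delta. \tag{2}$$
In an exact solution, a register *holds* any number strictly between the lengths (or rises) of $[r_0,r_1]$ and $[r_0,r_2]$.

Given length registers $\ell,\ell'$ and rise registers $m,m'$, the *multiplier* $(\ell\to\ell';\,m\to m')$ consists of a block $b_0<b_1<b_2<c_0<c_1<c_2$, a block with one segment $J$, and these conditions:

- $[b_0,c_0]$ embeds in $J$, and $J$ embeds in $[b_2,c_2]$.
- $[b_0,b_2]$ and $[c_0,c_2]$ have length $\ell$ and rise $m$.
- $[b_0,c_0]$ has length $\ell'$ and rise $m'$.
- $[b_0,b_1]$ and $[c_0,c_1]$ are shorter than $T$.
- $[b_1,b_2]$ and $[c_1,c_2]$ rise less than $T$.

It describes a staircase with a whole number of equal steps.

**Lemma 2:** (a) If the four registers hold numbers $\ell,n\ell,m,nm$, with $n$ a positive integer, the multiplier can be satisfied exactly.

(b) There is an absolute constant $C$ with the following property. In any loose solution with $\ell\ge C\varepsilon$ and $m\ge C\delta$, there is an integer $n\ge1$, called the *factor*, such that $\ell'/\ell$ and $m'/m$ lie in $[n/3,3n]$. If also $\ell\ge Cn\varepsilon$ and $m\ge Cn\delta$, then
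$$|\ell'-n\ell|\le Cn\varepsilon,\qquad |m'-nm|\le Cn\delta. \tag{3}$$

**Proof:** (a) For small $\nu>0$, let $F(0)=0$, $F(\nu)=m-\nu$ and $F(x+\ell)=F(x)+m$, with $F$ linear on $[0,\nu]$ and $[\nu,\ell]$. Place the six marks at
$$0,\quad \nu,\quad \ell-\nu^2,\quad n\ell,\quad n\ell+\nu,\quad (n+1)\ell+\nu^2 .$$
Use the same function for $J=[-\nu^2/2,\ n\ell+\nu^2/2]$, and take large supports. All conditions hold when $\nu$ is small enough.

(b) The implied constants below do not depend on $C$. Compose the two embeddings to get $\varphi:[b_0,c_0]\to[b_2,c_2]$. Compare any $x$ with the two endpoints, using $\varphi(b_0)\ge b_2$, $\varphi(c_0)\le c_2$ and (2). This gives
$$|\varphi(x)-x-\ell|<6\varepsilon,\qquad |F(\varphi(x))-F(x)-m|<6\delta. \tag{4}$$
Note also that $b_1-b_0=O(\varepsilon)$ and $F(b_1)-F(b_0)=m+O(\delta)$.

By (4) there is a least $n$ with $z=\varphi^n(b_1)>c_0$. Then $c_0<z\le c_2$, and
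$$z=b_0+n\ell+O(n\varepsilon),\qquad F(z)=F(b_0)+(n+1)m+O(n\delta).$$
Hence $\ell'$ lies within $O(n\varepsilon)$ of $[(n-1)\ell,n\ell]$, and $m'$ lies within $O(n\delta)$ of $[nm,(n+1)m]$. Also $\ell'\ge\ell-O(\varepsilon)$, because $b_2<c_0$. For large $C$ this proves the first claim.

Now make the additional assumptions, and put $y=\varphi^n(b_0)$. The rise of $[y,z]$ is $m+O(n\delta)>\delta$, so $[y,z]$ is not contained in $[c_1,c_2]$. Thus $y<c_1$, while $c_0<z$. Both $y$ and $z$ equal $b_0+n\ell+O(n\varepsilon)$, and $c_1-c_0=O(\varepsilon)$. Therefore $\ell'=n\ell+O(n\varepsilon)$.

Finally, let $b=b_0+\ell/2\in[b_1,b_2]$. By (4) and the estimate just obtained, $\varphi^n(b)$ is defined and lies in $[c_1,c_2]$. So $F(\varphi^n(b))=F(c_0)+m+O(\delta)$, whereas $F(b)=F(b_0)+m+O(\delta)$. By (4) again, $m'=nm+O(n\delta)$. □

The errors in (3) grow with the factor, which is unbounded. The pattern must therefore force its own tolerance to be small.

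**Lemma 3:** For every recursively enumerable set $S$ of positive integers there is a pattern with length registers $u,\ell_1$ such that:

(a) for each $n\in S$ there is an exact solution with $|T|<1$ in which $u$ holds $1$ and $\ell_1$ holds $n$;

(b) for each loose solution there is $n_1\in S$ with $|\ell_1/u-n_1|<1/10$ and $n_1\varepsilon/u<1/100$.

**Proof:** By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993), $S$ is the set of values of $s_1$ in the positive integer solutions of a finite system of equations of the forms $s_i=1$, $s_i+s_j=s_k$ and $s_is_j=s_k$.

Take length registers $u_0,u,\ell_i$, rise registers $w_0,w_1,w,w_2,m_i$, and a large absolute constant $K$. The pattern has the following further parts.

1. A block of $K+4$ consecutive segments whose union has length $u_0$ and rise $w_0$. The tolerance is shorter than each of them and rises less than each.
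2. The multipliers $(u_0\to u;\,w_0\to w_1)$, $(u_0\to u;\,w_1\to w)$ and $(u_0\to u;\,w\to w_2)$.
3. For each $i$, the multiplier $(u\to\ell_i;\,w\to m_i)$ and the rise condition $m_i<w_2$.
4. For $s_i=1$, a segment that has both rise $w$ and rise $m_i$.
5. For $s_i+s_j=s_k$, adjacent segments with rises $m_i$ and $m_j$ whose union has rise $m_k$.
6. For $s_is_j=s_k$, the multiplier $(u\to\ell_i;\,m_j\to m_k)$.

(a) Given a solution of the equations, choose an integer $N>\max s_i$. Let $\ell_i$ and $m_i$ hold $s_i$. Let $u_0,u$ hold $1/N,1$, and let $w_0,w_1,w,w_2$ hold $1/N^2,1/N,1,N$. Make the length and rise of $T$ small enough for part 1, and apply Lemma 2(a).

(b) Part 1 gives $u_0>K\varepsilon$ and $w_0>K\delta$. For $K\ge27C$, the first claim of Lemma 2(b) applies to all the multipliers in turn, since each output is at least a third of the corresponding input.

Put $N=u/u_0\ge1/3$. The two ratios of a multiplier differ by a factor of at most $9$. So part 2 gives
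$$\varepsilon/u<1/(KN),\qquad \delta/w<81/(KN^2),\qquad w_2/w\le9N .$$
The factors $n_i$ in part 3 are thus at most $27N$, and the factors in part 6 are at most $243N$. As $m_j\ge w/3$, estimate (3) applies to all these multipliers when $K$ is large. For part 3 it reads
$$\ell_i/u=n_i+O(1/K),\qquad m_i/w=n_i+O(1/(KN)).$$
In part 6, the length estimate shows that the factor is $n_i$. The rise estimate then gives $n_k=n_in_j+O(1/K)$. Parts 4 and 5 similarly give their equations up to $O(1/K)$.

For large $K$, the integers $n_i$ therefore solve the system exactly, and $n_1\in S$. Moreover $n_1\varepsilon/u\le27/K$. □

#### 3.1.2 Behaviors That Force a Pattern

Fix the pattern of Lemma 3. Identify its marks, block after block, with the first positive landmarks of $X$. Let $x_-$ and $x_+$ be the first and last marks. Let $r_0,r_1,r_2$ be the marks of $u$, and $r_0',r_1',r_2'$ those of $\ell_1$.

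A behavior *displays* $\gamma_k(y)<\gamma_l(z)$ if it shows some landmark of $V$ to lie strictly between the two speeds, in this order. Inequalities between values of $H$ are displayed in the same way by landmarks of $A$. An inequality involving $H_k(I)$ refers to all states of pass $k$ with $X$ in the segment $I$.

An *$n$-certificate* is a behavior with passes $0,\dots,q$, all crossing $x_+$, that displays the inequalities of Table 3. Here $q=p+n+4$ for some $p\ge1$, and $I=[y,y']$, $J=[z,z']$. The passes $i,j,k,l\in\{1,\dots,q\}$ may be chosen separately for each condition of the pattern. Being an $n$-certificate is a decidable property.

| PURPOSE | INEQUALITIES |
|---|---|
| (F1) | $\gamma_1(x_-)<\gamma_0(x_+)$ and $\gamma_0(x_-)<\gamma_q(0)$ |
| (F2) | $H_q(x_+)<H_1(x_-)$ |
| (F3) | $\gamma_{q-4}(\tau')<\gamma_q(\tau)$ |
| $I$ is shorter than $J$ | $\gamma_k(y)<\gamma_l(z)$ and $\gamma_l(z')<\gamma_k(y')$ |
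| $I$ embeds in $J$ | the preceding two, $H_i(\tau)<H_k(I)<H_i(\tau')$, and $H_j(\tau)<H_l(J)<H_j(\tau')$ |
| $I$ rises less than $J$ | $\gamma_k(y)<\gamma_l(y')$, $H_j(z)<H_k(y)$, and $H_l(y')<H_j(z')$ |
| (C1) | $\gamma_p(r_2)<\gamma_{p+1}(r_0)$ and $\gamma_{p+n}(r_0)<\gamma_{p+n-1}(r_1)$ |
| (C2) | $\gamma_p(r_2')<\gamma_{p+n}(r_0')<\gamma_p(r_1')$ |

Table 3: The Inequalities Displayed by an $n$-Certificate

Rows (F1)–(F3) force the friction to be weak. Rows (C1) and (C2) let the number of oscillations supply the input $n$. The number of inequalities does not depend on $n$. From now on, $\Lambda$ is at least this number and at least the number of marks.

**Lemma 4:** If some $n$-certificate is genuine, then $n\in S$.

**Proof:** Take an instance exhibiting it, and put
$$W=x_+-x_-,\qquad \bar g=\hat g(\gamma_1(x_-)),\qquad B=f(x_+)+\bar g .$$
We show that the landmark values, with $F=f$, form a loose solution. Define $\varepsilon$ and $\delta$ accordingly.

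*The passes are nearly parallel lines.* Let $Y=[\gamma_0(x_+),\gamma_0(x_-)]$. By (F1), on each pass $1\le k\le q$ the value of $e$ runs through all of $Y$ while $0<x<x_-$. The friction there is at least $\bar g$. By (1), the distance covered meanwhile is at least
$$\int_Y\frac{de}{f(x_-)+\hat g(e)}\ \ge\ W .$$
The last inequality holds because pass $0$ runs through $Y$ over a distance $W$, with $x\ge x_-$. Hence $\gamma_{k-1}-\gamma_k\ge\bar gW$ on $[x_-,x_+]$.

By (F2), $f(x_+)<f(x_-)+\bar g$. So $B-2\bar g<H_k\le B$ on $[x_-,x_+]$ for $k\ge1$. Now (F3) gives
$$4\bar gW\le\gamma_{q-4}(\tau')-\gamma_q(\tau')<\gamma_q(\tau)-\gamma_q(\tau')\le2B\varepsilon .$$
Integrating (1), we obtain, for $k\ge1$ and $x_-\le x\le x'\le x_+$,
$$0\le(x'-x)-\frac{\gamma_k(x)-\gamma_k(x')}{B}<\varepsilon. \tag{5}$$

*The conditions hold loosely.* The inequalities for "shorter" say that $\gamma_k(I)\subset\gamma_l(J)$. Thus $\varphi=\gamma_l^{-1}\circ\gamma_k$ is an increasing map from $I$ into $J$. By (5), it changes lengths by less than $\varepsilon$.

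For an embedding, note that $H_i(\tau')-H_i(\tau)<\delta$, since the friction decreases between $\tau$ and $\tau'$. So $H_k$ varies by less than $\delta$ on $I$, and likewise $H_l$ on $J$. Since
$$f(\varphi(x))-f(x)=H_l(\varphi(x))-H_k(x),$$
the map $\varphi$ changes rises by less than $2\delta$.

For a rise condition, Table 3 and (1) give
$$\Delta I<H_l(y')-H_k(y)<H_j(z')-H_j(z)<\Delta J .$$

*The input is $n$.* Let $D_k=(\gamma_k(x_-)-\gamma_{k+1}(x_-))/B$. Then $BD_k$ is the work done against friction in one cycle. Each of the three monotone parts of the next cycle covers a smaller range at lower speed, so $D_k$ decreases with $k$.

By (5) and (C1), $D_p<u+4\varepsilon$ and $D_{p+n-1}>u-\varepsilon$. By (5) and (C2),
$$\ell_1-\varepsilon<D_p+\dots+D_{p+n-1}<\ell_1+4\varepsilon .$$
Therefore $|\ell_1-nu|<5n\varepsilon$. With $n_1\in S$ from Lemma 3(b), this yields
$$|n-n_1|<\frac1{10}+\frac{n}{20n_1}\le\frac3{20}+\frac{|n-n_1|}{20}.$$
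Hence $n=n_1$. □

#### 3.1.3 Springs That Exhibit a Certificate

The converse needs more than the existence of a certificate. The staircases of an exact solution may have enormously many steps, and no step can be allowed to add states to the behavior. We first arrange the passes in an idealized picture. Throughout this subsection, *bounded* means bounded in terms of the pattern and $\Lambda$ alone.

**Lemma 5:** There is a $p$, depending only on the pattern, with the following property. For each $n\in S$ there are positions for the marks, numbers $E_0>\dots>E_q$ with $q=p+n+4$, and continuous nondecreasing piecewise linear functions $F,G$ vanishing at $0$, such that:

(a) Table 3 holds for $\gamma_k(x)=E_k-x$ and $H_k(x)=F(x)+G(E_k-x)$.

(b) The differences $E_k-E_{k+1}$ are nonincreasing and take at most $p+2$ values.

(c) Each of $F,G$ is strictly increasing on a bounded number of disjoint compact intervals, its *slots*, and is locally constant elsewhere. All slots lie in $[10,E_q-10]$, and the marks lie in slots of $F$.

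(d) If $x$ lies in a slot of $F$ and $E_k-x$ lies in a slot $Y$ of $G$, then $H_k$ is constant on the whole interval $E_k-Y$.

**Proof:** *A schedule depending only on the pattern.* We use *sites* $1,\dots,Q$. The first sites are assigned, one each, to the "shorter" and embedding conditions. The others are *ramp sites*: two for each embedding or rise condition, and one more.

Let $\xi=10Q+10$, and give the blocks numbers $\xi_1<\xi_2<\cdots$ in $(\xi,\xi+1)$. The sums $\xi_i+10j$ are distinct. Choose $\theta_0>\dots>\theta_p$ so that:

- $\theta_0=\xi+10Q+7$, $\theta_1=\xi+10Q+5$ and $\theta_p=\xi+5$;
- successive differences decrease strictly, and all but the first are less than $1$;
- $\xi_i+10j$ occurs in the list exactly when site $j$ is assigned to a "shorter" or embedding condition involving block $i$.

To do this, list the required values. Subdivide each gap after the first into decreasing pieces, smaller than $1$ and than all earlier pieces. Then move the added points slightly, off the forbidden sums.

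*The function $F$.* Take the exact solution of Lemma 3(a). Let $\Sigma$ be the sum of $\Delta J$ over all conditions "$I$ embeds in $J$". Prolong the function of the first block to the right by a linear piece of rise greater than $\Sigma$.

For a large $R$, translate the support of block $i$ so that it starts at $R\xi_i$. Shift the graphs vertically and join them by horizontal pieces to form $F$. Below, $O(1)$ refers to $R\to\infty$ with the solution fixed.

*Length comparisons and embeddings.* Let site $j$ belong to a condition on $I$ and $J$. Let $k$ and $l$ be the passes scheduled for this site and the blocks of $I$ and $J$, respectively. Let $I^*$ be as in Table 2, or, for a "shorter" condition, any interval of length $|J|$ with $I$ in its interior. Choose $E_k$ and $E_l$ so that
$$E_k-I^*=E_l-J=[10jR,\ 10jR+|J|].$$
The two speed inequalities then hold. For an embedding, make this interval a slot of $G$, shaped so that $H_l$ is constant on $J$. Then $H_k$ is constant on $I^*$. The total rise of $G$ over these slots is $\Sigma$.

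For the remaining $k\le p$, put $E_k=R\theta_k$. Thus $E_k=R\theta_k+O(1)$ for all $k\le p$. After $E_p$, use $n$ differences equal to $1$ and four equal to $|T|/5$. For large $R$, this gives (b), (F1), (F3), (C1) and (C2).

*Rise comparisons.* At a ramp site $j$, let $G$ rise linearly, possibly by zero, on $[10jR,10jR+1]$. It then stays on a plateau until the next site, if there is one. At least two passes have $\theta_k\in(\xi+10j+2,\ \xi+10j+5]$. On these, $E_k-x$ stays on that plateau for all $x\in[x_-,x_+]$, so $H_k$ is $F$ plus the plateau's height.

The heights can be any numbers that are at least $\Sigma$, taken in increasing order. We choose them as follows.

- For each of the two constant values $\alpha$ of $H$ in an embedding, use $\alpha-F(\tau)-\delta/2$. This is at least $\Sigma$ because of the prolongation. A pass $i$ on this plateau has $H_i(\tau)<\alpha<H_i(\tau')$.
- For a rise condition, use heights $h_1,h_2$ with $F(z)-F(y)<h_1-h_2<F(z')-F(y')$. They exist because $\Delta I<\Delta J$. Take passes $l<k$ on the plateau of height $h_1$, and a pass $j$ on that of height $h_2$.
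- Let the last height exceed all the others and $F(x_+)$. Pass $1$ lies on this plateau, while $G(E_q-x_+)=0$. This gives (F2).

So (a) holds, and (c) holds for large $R$. In the situation of (d), $E_k=R(\xi_i+10j)+O(1)$ for some block $i$ and the site $j$ of $Y$. For large $R$, the schedule forces $j$ to be an embedding site and $k$ to be one of its two passes. This proves (d). □

**Lemma 6:** Consider an arc of a swing of a $C^2$ instance. Suppose that, on the ranges of $x$ and $v$ along the arc, $f$ and $g$ consist of at most $d$ polynomial pieces of degree at most $d$. Then the number of simple zeros of $a'$ on the arc is at most a constant depending only on $d$.

**Proof:** The arc is the graph of a solution of $dv/dx=\Psi(x,v)$, where $\Psi=-(f(x)+g(v))/v$. Along it,
$$a'=-f'(x)v-g'(v)a=-f'(x)v+g'(v)\bigl(f(x)+g(v)\bigr). \tag{6}$$
In the rectangle spanned by the arc, the zero set of (6) belongs to a semialgebraic family depending only on $d$.

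We use cell decomposition with parameters (van den Dries, 1998). It splits this zero set into pieces whose number is bounded in terms of $d$. Each piece is a point, a vertical segment, an open set, or the graph of a $C^1$ function $\psi$ on an open interval on which $\psi'-\Psi(x,\psi)$ has constant sign.

The arc meets a point or a vertical segment at most once. It meets a graph with nonzero sign at most once, because all crossings have the same direction. A graph with zero sign is itself a trajectory. A zero of $a'$ on such a graph, or in an open piece, is not isolated and hence not simple. □

**Lemma 7:** There is a constant $c$ such that, for every $n\in S$, some $n$-certificate with at most $cn$ states is robust.

**Proof:** Take the data of Lemma 5. We choose, in this order, small numbers $\sigma$ and $\omega$, a function $h$, and a large number $L$. An error is *negligible* if it can be made arbitrarily small after $\sigma$ and $\omega$ are fixed.

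*The spring.* Let $\rho$ be the least positive slope of $F$ and $G$, and take $\sigma<\rho/3$. Let $F_\omega,G_\omega$ be the convolutions of $F,G$ with the probability density proportional to $(\omega^2-t^2)^3$ on $[-\omega,\omega]$. Take $\omega$ less than a tenth of the least distance between corners of either function.

Let $h_0$ equal $E_k-E_{k+1}$ on $(E_{k+1},E_k]$, extended by constants at both ends. By Lemma 5(b), it is a nondecreasing step function with a bounded number of steps. The solution of $dE/ds=-h_0(E)$ with $E(0)=E_0$ has $E(k)=E_k$.

Obtain $h$ by smoothing $h_0$ with a very narrow kernel of the same kind and adding a very small positive multiple of $E$. Then $h$ is $C^2$, $h'>0$, and $h$ has a bounded number of polynomial pieces. Replacing $h_0$ by $h$ changes the values $E(k)$ negligibly, since it changes $\int dE/h_0$ negligibly.

Put $\eta=L^{-2}$, and define $f$ and $g$ by Table 4.

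| RANGE | DEFINITION |
|---|---|
| $x\ge1/L$ | $f(x)=1+\eta\,(F_\omega(x)+\sigma x)$ |
| $x=0$ and $x=-L$ | $f(0)=0$ and $f(-L)=-\eta$ |
| $x\le-L-1$ | $f(x)=x+L$ |
| $v\ge0$ | $g(v)=\eta\,\bigl(G_\omega(v^2/2)+\sigma(v^2+v)\bigr)$ |
| $v\le-1$ | $g(v)=-h(v^2/2)/L$ |

Table 4: The Force Laws of the Witness

Fill the gaps so that both functions are $C^2$ with positive derivative. Three polynomial pieces per gap suffice. Let the derivative be cubic on two short end intervals and constant between them, with the constant chosen to give the required integral.

*Its motion.* Release the mass where $\Phi(x_0)=E_0$. As $L\to\infty$, we have $\Phi=o(1)$ on $[-L,0]$, and $\Phi(x)=x+o(1)$ on compact subsets of $[0,\infty)$. The motion stays within distance $O(1)$ of $[-L,0]$.

A pass loses energy $O(\eta L)=o(1)$. A leftward swing loses $o(1)$ outside $[-L,0]$. Inside that interval, with $s=-x/L$, it satisfies $d\mathcal E/ds=-h(\mathcal E)+o(1)$. A swing that never ended would tend to equilibrium and lose all its energy, which these estimates exclude up to pass $q$.

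By induction, the energy throughout pass $k\le q$ is $E_k$ up to a negligible error. For $x\ge0$, then, $\gamma_k(x)=E_k-x$ up to a negligible error. On $[x_-,x_+]$, the function $(H_k-1)/\eta$ is arbitrarily close to $F(x)+G(E_k-x)$ when $\sigma$, $\omega$ and these errors are small. The inequalities of Table 3 are strict, so they all hold for the actual motion.

*General position.* Replace $f$ by $\lambda f$, and regard $a'$ as a function of $(t,x_0,\lambda)$. The map $(t,x_0,\lambda)\mapsto(x,v,\lambda)$ is a local diffeomorphism, because the flow crosses $v=0$ transversally at the release point.

At a zero of $a'$ we have $v\ne0$. In the coordinates $(x,v,\lambda)$, equation (6) gives there
$$\lambda\,\partial a'/\partial\lambda=-g'(v)g(v)\neq0 .$$
Thus zero is a regular value both of $a'$ and of the pair $(x,a')$. By Sard's theorem, for almost all $(x_0,\lambda)$ the zeros of $a'$ are simple and none occurs at $x=0$. Make such a change of $x_0$ and $\lambda$, of negligible size.

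*The number of zeros of $a'$.* Call a value of $x$ *marginal* if it is within $2\omega$ of an endpoint of a slot of $F$. Call any other value *deep* if it lies in a slot, and *clear* if it does not. On passes, classify $e$ in the same way using $G$.

On a swing, $x$ is monotone. The speed has a single maximum, since $a=0$ implies $a'=-f'(x)v$. So each swing splits into a bounded number of arcs on which the classification is constant. We bound the zeros on each arc.

1. If neither quantity is deep, $f$ and $g$ have a bounded number of pieces of bounded degree along the arc. Lemma 6 applies.
2. If $x$ is deep on a leftward swing, then $v<0$ and $a<0$. So $a'>0$ by (6).
3. If $e$ is deep on a pass, then $\Phi(x)>9$ by Lemma 5(c). Hence $x<-L-1$ or $x>1$. In the first case $v>0$ and $a>0$, so $a'<0$.

There remain the arcs of a pass $k$ on which $x>1$ and at least one quantity is deep. On these $v\ge1$, again by Lemma 5(c). If the other quantity is marginal, both range over intervals of length at most $5\omega$, and Lemma 6 applies. Otherwise we use $a'=-vH_k'(x)$ and the following formula, which follows from (1) and holds up to a negligible error:
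$$H_k'(x)/\eta=F_\omega'(x)-G_\omega'(E_k-x)-\sigma(1+1/v).$$

- If $x$ is deep and $e$ is clear, the right side is at least $\rho-2\sigma>0$.
- If $x$ is clear and $e$ is deep, it is at most $-\sigma$.
- If both are deep, the first two terms cancel, by Lemma 5(d) and the symmetry of the kernel. The right side is again at most $-\sigma$.

So $a'$ has no zero in these three cases. Altogether, it has a bounded number of zeros per swing.

*The behavior.* Follow the motion to the end of pass $q$. The zeros of $x,v,a,a'$ are simple, and no two are simultaneous. This follows from the general position step, from (6), and from the fact that the motion avoids equilibrium.

Put landmarks of $X$ at the marks, and any surplus ones beyond $x_+$. For each inequality of Table 3, put a landmark of $V$ or $A$ between its two sides. Place the rest arbitrarily. Then move the landmarks slightly, one at a time, so that each avoids the values its variable takes at all the zeros and crossings considered before it.

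The resulting behavior is an $n$-certificate. It has $2q+1$ swings with a bounded number of states each, so it has at most $cn$ states.

Each of its time points is a simple zero of exactly one of the following functions: $a'$, or the difference between $x$, $v$ or $a$ and one of its landmarks. The variables $FS$ and $FF$ contribute no further time points. A small $C^2$ change of the instance changes these functions slightly in $C^1$, which preserves their zeros and the order of the zeros. The behavior is therefore robust. □

**Proof of Theorem 1:** Let $\mathcal B_n$ be the set of $n$-certificates with at most $cn$ states. It is finite and computable from $n$, and each member has more than $n$ passes. Lemmas 7 and 4 give the two assertions. □

### 3.2 Ineradicable Predictions on a Single Input

**Theorem 8:** For every sufficiently large $\Lambda$, the following hold for $\mathrm{SPRING}(\Lambda)$.

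(a) No decidable set of behaviors contains all the robust ones and no spurious one.

(b) Every sound simulator, in the sense of Subsection 2.3, predicts infinitely many spurious behaviors whose proper prefixes are all genuine.

(c) Suppose a simulator may withdraw predictions at any later time, and is required only to predict and retain the robust behaviors. Then it makes infinitely many spurious predictions that it never withdraws.

**Proof:** Post (1944) constructed a recursively enumerable set $S$ whose complement is infinite but has no infinite recursively enumerable subset. Apply Theorem 1 to this $S$.

(a) Such a set would meet $\mathcal B_n$ exactly when $n\in S$, making $S$ decidable.

(b) If there were only finitely many, we could delete them and their extensions from the predictions by means of a finite table. What remained would be exactly the genuine behaviors, contradicting (a).

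(c) Consider those $n$ for which every member of $\mathcal B_n$ is either not predicted or eventually withdrawn. They form a recursively enumerable set disjoint from $S$, which must be finite. So for all but finitely many $n\notin S$, some member of $\mathcal B_n$ survives. It is spurious and has at least $n$ states. □

The result does not depend on two common variations of the output format.

**Theorem 9:** Theorems 1 and 8 hold if chatter is abstracted away by omitting the direction of $A$ from all states. They also hold, with "genuine" in place of "robust", if new landmarks are created at critical values during simulation.

**Proof:** Certificates refer only to magnitudes relative to the original landmarks, so Lemma 4 is unaffected in both cases. Omitting the direction of $A$ only merges states of the behavior in Lemma 7.

That behavior has $O(n)$ critical points, so landmark creation adds $O(n)$ landmarks. Each is crossed at most once between consecutive original time points. It therefore suffices to replace $cn$ by a suitable multiple of $n^2$ in the definition of $\mathcal B_n$. □

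### 3.3 The Frictionless Spring

**Theorem 10:** There is a sound and complete simulator for the model $d/dt(X,V)$, $d/dt(V,A)$, $M^-(X,A)$ with correspondence $(0,0)$, for all finite lists of landmarks and all initial states.

**Proof:** The equilibrium state is trivial. Every other motion follows a closed curve $v^2/2+\Phi(x)=E$. Given a behavior, introduce real unknowns for $E$, for the landmarks, and for the values $(x_i,v_i,a_i)$ at the time points. Put $\Phi_i=E-v_i^2/2$ and $f_i=-a_i$, and require the following.

1. The landmarks are correctly ordered, and the values have the stated magnitudes. At each time point after the first, some variable is at a landmark. In every state, the directions of $X,V,A$ are the signs of $V,A,-V$.
2. In each interval state, all three magnitudes are open intervals whose closures contain the values at both adjacent time points. The difference $x_{i+1}-x_i$ has the sign of $V$ in that state.
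3. Among the triples $(x_i,\Phi_i,f_i)$, together with $(0,0,0)$, any two with equal first coordinates are equal. Any two with $x_i\ne x_j$ satisfy $\Phi_j>\Phi_i+f_i(x_j-x_i)$.

These conditions are necessary, the third because $\Phi$ is strictly convex.

Conversely, condition 3 says that the chord slope of $\Phi$ between neighboring data points lies strictly between the two values of $f$. So there is a $C^1$ function $f$ with $f'>0$ that takes the prescribed values and has the prescribed integrals. All the points $(x_i,v_i)$ then lie on one closed orbit.

By condition 2, consecutive points lie on the same closed quarter of this orbit, in the order of motion. The three variables are strictly monotone on that quarter. They therefore stay within the stated open intervals, and the behavior is genuine.

The conditions form an existential sentence about the ordered field of real numbers, and such sentences are decidable (Tarski, 1951). The simulator tests all candidate behaviors level by level. □

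## 4. Conclusion

Ineradicable spurious predictions do not require a precisely specified or specially designed set of constraints. They occur for the ordinary damped spring once its quantity spaces are large enough, and they disappear when friction is removed. Without friction, the motion repeats one orbit. With friction, each pass aligns the two unknown monotonic functions differently, and the order of events across passes can impose an arbitrary Diophantine condition.

Our $\Lambda$ comes from a Diophantine definition of an undecidable set, and we have made no attempt to keep it small. The proof says nothing about springs with only a few landmarks. In particular, we do not know whether the genuine behaviors are decidable when zero is the only landmark supplied and all others are created by the simulator.
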